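# On the Sample Complexity of Efficient Noise-Tolerant Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

In this paper, we study how many additional examples a noise-tolerant learner needs in order to run in polynomial time. Aslam and Decatur showed that for symmetric Boolean functions, only a constant factor is lost. We ask what happens when the symmetric function is applied to an unknown subset of the variables, and we answer the question for its simplest instance, the conjunction. Assuming only that juntas are hard to learn, we show that efficiently learning a conjunction of $s$ out of $n$ variables with classification noise requires
$$\Omega\left(\Big(1+\frac{\eta}{\varepsilon}\Big)\frac{s\log n+\log(1/\delta)}{\varepsilon(1-2\eta)^2}\right)$$
examples, for small $\varepsilon$ and sufficiently large $s\le n^{1-\Omega(1)}$. This exceeds the information-theoretic sample complexity by the factor $1+\eta/\varepsilon$, and it holds for arbitrary efficiently evaluable hypotheses. We then give a variant of Winnow which meets the bound to within a constant factor, for noise rates from $0$ to nearly $1/2$, whenever $1/\delta$ is polynomial in $n$. Under the same assumption, the factor $1/\varepsilon^2$ in the general upper bound for classes learnable from statistical queries has the best possible exponent.

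**Keywords**

Computational Learning Theory, Classification Noise, Computational Sample Complexity, Conjunctions, Juntas

## 1 Introduction

In this paper, we examine the interaction of time and sample size in Valiant's PAC model [20]. A learner sees random examples labelled by an unknown member of a class $\mathcal F$. With probability at least $1-\delta$, it must produce a hypothesis of error at most $\varepsilon$. In the classification noise model of Angluin and Laird [1], each label is independently reversed with probability $\eta<1/2$.

Aslam and Decatur [3], building on Simon [18], proved that this task requires $\Omega\big(\frac{\mathrm{VC}(\mathcal F)+\log(1/\delta)}{\varepsilon(1-2\eta)^2}\big)$ examples. They also showed that the symmetric functions of $n$ Boolean variables can be learned from this many examples in polynomial time. The general polynomial time upper bound with which they compare their result is weaker. It applies to every class learnable from statistical queries [13], and for constant $\delta$ it is $\tilde O\big(\frac{poly(n)}{\varepsilon^2(1-2\eta)^2}\big)$ [2].

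The algorithm for symmetric functions relies on knowing which variables to count. This suggests the question, "Can the lower bound still be met in polynomial time when some of the variables are irrelevant?" The simplest case is the conjunction of at most $s$ out of $n$ variables. With unlimited time, Laird's theorem [14] shows that the bound is met. Without noise, it is met in polynomial time by Littlestone's Winnow algorithm [15, 16]. With both noise and a time limit, the algorithms known to us, beginning with those of [1, 13], depend at least quadratically on $1/\varepsilon$.

Earlier evidence for gaps of this kind concerns either specially constructed classes or restricted algorithms. Decatur, Goldreich and Ron [8] used cryptography to construct classes for which efficient learning requires extra examples, with and without noise. Blanc, Koch, Strassle and Tan [4] constructed noise-free gaps from NP-hardness. The work closest to ours is that of Diakonikolas, Diakonikolas, Kane, Wang and Zarifis [9, 10]. For halfspaces in $n$ dimensions and $\eta=1/3$, they prove lower bounds corresponding to about $\sqrt n/\varepsilon^2$ examples. These bounds are unconditional, but they apply only to statistical query algorithms and low-degree tests, and they do not cover conjunctions.

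We show that the answer to the question is negative, unless juntas are easy to learn from uniformly distributed, noise-free examples. The cost of efficiency is a factor of $1+\eta/\varepsilon$. The proof is a reduction from the worst-case junta problem, so it applies to every efficient algorithm, including those which output randomized hypotheses.

We also show that this factor is correct, by giving an efficient algorithm which uses $O\big((1+\frac\eta\varepsilon)\frac{s\log(en/(s\delta))}{\varepsilon(1-2\eta)^2}\big)$ examples. The algorithm for halfspaces with a margin in [9] has a similar dependence on $\varepsilon$ and $\eta$, but on conjunctions its bound has $sn$ in place of $s\log(en/s)$. Thus, in the range of parameters considered, the bound of Aslam and Decatur can be met efficiently exactly when $\eta=O(\varepsilon)$.

Lastly, our lower bound passes to every class containing the conjunctions. Examples are decision lists, halfspaces, and symmetric functions of an unknown subset of the variables. For each of these and each $\alpha>0$, it gives $\Omega\big(\frac{\eta\, n^{1-\alpha}}{\varepsilon^2(1-2\eta)^2}\big)$. Our results concern distribution-free learning, and they do not settle the question raised in [10] of a reduction for Gaussian instances.

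## 2 Definitions

This section fixes the learning model, the target class and the hardness assumption.

Let $f$ be a Boolean function and $D$ a distribution on $\{0,1\}^n$. The oracle $EX^\eta(f,D)$ draws $x$ from $D$ and returns $\langle x,y\rangle$, where $y=f(x)$ with probability $1-\eta$ and $y=1-f(x)$ otherwise. Throughout, we write
$$\gamma=1-2\eta.$$

A hypothesis is a possibly probabilistic circuit, and $h(x)$ denotes the probability that it outputs 1 on $x$. Its *error* is $\mathbf E_{x\sim D}|h(x)-f(x)|$. An algorithm *learns* $\mathcal F$ from a sample of size $m$ if, for every $f\in\mathcal F$ and every $D$, given $m$ draws from $EX^\eta(f,D)$, it outputs a hypothesis of error at most $\varepsilon$ with probability at least $1-\delta$. The parameters, including $\eta$, are rational and known to the algorithm. Running time includes reading the sample and writing the hypothesis. A coin of known bias can be tossed at unit cost.

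For $1\le s\le n$, let $\mathcal C_{n,s}$ be the class of conjunctions of at most $s$ of the variables $x_1,\dots,x_n$. Negated variables can be accommodated by doubling $n$. We have $|\mathcal C_{n,s}|\le(n+1)^s$, and Littlestone [15] showed that $\mathrm{VC}(\mathcal C_{n,s})\ge s\lfloor\log_2(n/s)\rfloor$.

Laird [14] showed that minimizing disagreements learns any finite class $\mathcal F$ from $O\big(\frac{\log(|\mathcal F|/\delta)}{\varepsilon\gamma^2}\big)$ examples. For $s\le n^{1-\Omega(1)}$, the sample complexity of $\mathcal C_{n,s}$ with unlimited time is therefore
$$\Theta\left(\frac{s\log n+\log(1/\delta)}{\varepsilon\gamma^2}\right).$$
If P = NP, the same bound is achievable in polynomial time, so some hardness assumption is needed.

A *$k$-junta* is a function $g:\{0,1\}^N\to\{0,1\}$ which depends on at most $k$ variables, called its *relevant* variables. To learn $k$-juntas is to identify any such $g$, with probability at least $2/3$, from noise-free examples $\langle x,g(x)\rangle$ with $x$ uniform.

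**Assumption 1** *For every constant $a$ there is a constant $k$ such that no randomized algorithm learns $k$-juntas on $N$ variables in time $O(N^a)$.*

The use of juntas as a hard problem goes back to Blum, Furst, Kearns and Lipton [5]. The algorithms of Mossel, O'Donnell and Servedio [17] and of G. Valiant [19] take time about $N^{0.7k}$ and $N^{0.6k}$, respectively. We know of none which takes time $N^{o(k)}$.

A *term* on $k$ variables is a string $\pi\in\{0,1,*\}^k$. It is satisfied by the inputs which agree with it in all of its fixed (non-star) positions. A term is an *implicant* of $G$ if $G=1$ on every input satisfying it. An implicant is *prime* if replacing any one fixed position by a star yields a term which is not an implicant.

## 3 The Computational Lower Bound

In this section, we show how to turn a noise-tolerant learner for conjunctions which uses too few examples into a learner for juntas. The reduction itself requires no assumption.

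**Theorem 1** *Let $k,r,N$ be positive integers with $k\le N$, $rk\le s$ and $rN\le n$, and put $K=4^k$. Let $\varepsilon\le 1/(16K)$, $\delta\le1/2$ and $0<\eta<1/2$. Suppose that algorithm $A$ learns $\mathcal C_{n,s}$ with these parameters, in time $T$, from a sample of size*
$$m\le\frac{\eta}{256K^3\varepsilon^2(1-2\eta)^2}\,\max\left\{r\ln N,\ \ln\frac1{4\delta}\right\}.$$
*Then, with $A$ as a subroutine, $k$-juntas on $N$ variables can be learned in time $L\cdot poly(2^k,n,T)$. Here the polynomial is absolute, $L=1$ if $r=1$, and $L=3^k2^{2^k}$ otherwise.*

**Proof:** We first describe the idea. No negative example of a junta satisfies one of its implicants. We process the negative examples so that their distribution has a single "hole," which is the set where one short conjunction is true. We then mix in a fraction of order $\varepsilon$ of random instances and call all of these positive.

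Inside the hole, the labels are correct. Outside it, the wrongly labelled instances are mixed with a far larger number of negative ones, and they merely shift the noise rate by order $\varepsilon\gamma$. Detecting such a shift takes order $\eta/(\varepsilon\gamma)^2$ examples. A learner with fewer must behave as it would on a legitimate sample, and so must reveal the hole. The additional factor $r$ comes from hiding the problem among $r-1$ others of our own making. The factor $\ln N$ comes from the fact that an implicant can be verified, so that a success probability of order $1/N$ is enough.

We now give the details. Put
$$\mu=8K\varepsilon\le\frac12,\qquad \xi=\frac{4K\mu^2\gamma^2}{\eta}=\frac{256K^3\varepsilon^2\gamma^2}{\eta}.$$
If the maximum in the theorem is attained by its second term, replace $r$ by 1. We may then assume that
$$m\xi\le r\ln N,\qquad\text{or else}\qquad r=1\ \text{ and }\ m\xi\le\ln\frac1{4\delta}.\tag{1}$$

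We use the following standard inequality, in which $\chi^2(P\|Q)=\sum_z (P(z)-Q(z))^2/Q(z)$.

**Lemma 1** *Let $P$ and $Q$ be distributions with the same finite support. Suppose that a randomized procedure receives $m$ independent draws, and that some event concerning its output has probability $p$ when the draws are from $P$ and probability $q$ when they are from $Q$. Then $p^2\le q\,e^{m\chi^2(P\|Q)}$.*

**Proof:** Let $\phi\in[0,1]$ be the probability of the event given the draws, and let $\Lambda$ be their likelihood ratio. Taking expectations under $Q^m$, the Cauchy–Schwarz inequality gives
$$p^2=(\mathbf E[\phi\Lambda])^2\le\mathbf E[\phi^2]\,\mathbf E[\Lambda^2]\le q\,(1+\chi^2(P\|Q))^m.\qquad\blacksquare$$

Our main task is to find a prime implicant of a nonconstant $k$-junta $g$. Call a pair $(G,\pi)$ a *shape* if $G$ is a nonconstant function of $k$ bits and $\pi$ is a prime implicant of $G$. There are at most $3^k2^{2^k}$ shapes. Call an injection $\iota:\{1,\dots,k\}\to\{1,\dots,N\}$ a *placement*, and let $G_\iota(x)=G(x_{\iota(1)},\dots,x_{\iota(k)})$.

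For the analysis, fix a shape $(G,\pi)$ such that $g=G_\iota$ for some $\iota$. Since $G$ is nonconstant, $\pi$ has at least one fixed position. Since $\pi$ is prime, each fixed position $i$ has a *witness*: an input on which $G=0$ and which agrees with $\pi$ in every fixed position except $i$. Flipping bit $i$ of the witness makes $G$ equal to 1. In particular, every fixed position of a prime implicant is relevant.

For $\rho\in\{0,1,*\}^N$, define a random map $Z_\rho$ from $x\in\{0,1\}^N$ to $v\in\{0,1\}^N$. It chooses the bits of $v$ independently, with
$$\Pr[v_i=1]=\begin{cases}1/4&\text{if }\rho_i=*,\\ 1/2&\text{if }\rho_i=x_i,\\ 0&\text{otherwise.}\end{cases}$$
Let $B$ be the distribution on $\{0,1\}^N$ whose bits are independently 1 with probability $1/4$. For a placement $\iota$, let $C_\iota$ be the image of the fixed positions of $\pi$, and let $f_\iota(v)=\bigwedge_{i\in C_\iota}v_i$.

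**Lemma 2** *Suppose that $\rho_{\iota(i)}=\pi_i$ for all $i\le k$, and let $x$ be uniform on $G_\iota^{-1}(0)$. Then the distribution $H_\iota$ of $Z_\rho(x)$ does not depend on the remaining entries of $\rho$. Furthermore,*
$$H_\iota(v)=0\ \text{ if } f_\iota(v)=1,\qquad H_\iota(v)\ge B(v)/K\ \text{ if } f_\iota(v)=0.$$

**Proof:** Consider a position $i\notin C_\iota$. If $i$ is in the image of $\iota$, then $\rho_i=*$. If not, then $x_i$ is uniform and independent of the other bits of $x$. In either case, $v_i$ is 1 with probability $1/4$, independently of the other bits of $v$. This proves the first claim, and it remains to examine the bits in $C_\iota$.

If all of these bits were 1, then $x$ would satisfy an implicant of $G_\iota$, which is impossible. Any other pattern on $C_\iota$ has a 0 in some position $\iota(i)$. With probability at least $2^{-k}$, the string $(x_{\iota(1)},\dots,x_{\iota(k)})$ is a witness for $i$. In that event $v_{\iota(i)}=0$, and the other bits in $C_\iota$ are uniform. The pattern therefore has probability at least $4^{-k}$ under $H_\iota$, while it has probability at most 1 under $B$. ■

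Let $D_\iota=\mu B+(1-\mu)H_\iota$, and let $P_\iota$ be the distribution of an example from $EX^\eta(f_\iota,D_\iota)$.

Without knowing $\iota$, we can produce an *imitation example* as follows. With probability $\mu$, draw $v$ from $B$ and label it 1. Otherwise, take a fresh negative example $x$ of the junta, set $v=Z_\rho(x)$, and label it 0. In both cases, reverse the label with probability $\eta$. When $\rho$ is as in Lemma 2, denote the resulting distribution by $Q_\iota$.

**Lemma 3** *Both $\chi^2(P_\iota\|Q_\iota)$ and $\chi^2(Q_\iota\|P_\iota)$ are at most $\xi$.*

**Proof:** Under both distributions, $v$ is drawn from $D_\iota$. Given $v$, the label is 1 with probability
$$p(v)=\eta+\gamma f_\iota(v)\ \text{ under }P_\iota,\qquad q(v)=\eta+\gamma\,\frac{\mu B(v)}{D_\iota(v)}\ \text{ under }Q_\iota.$$
The $\chi^2$ divergence of a coin of bias $p$ from a coin of bias $q$ is $(p-q)^2/(q(1-q))$. Both of our biases lie in $[\eta,1-\eta]$, so in either direction the denominator is at least $\eta/2$.

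If $f_\iota(v)=1$, then $D_\iota(v)=\mu B(v)$ by Lemma 2, and so $p(v)=q(v)$. If $f_\iota(v)=0$, then $D_\iota(v)\ge B(v)/(2K)$. Each divergence is therefore at most
$$\frac2\eta\sum_{v:f_\iota(v)=0}\frac{\gamma^2\mu^2B(v)^2}{D_\iota(v)}\le\frac{4K\gamma^2\mu^2}{\eta}=\xi.\qquad\blacksquare$$

Divide $rN$ of the learner's $n$ variables into $r$ blocks of size $N$. Let $e_j(v)\in\{0,1\}^n$ be the instance which equals $v$ on block $j$ and is 1 everywhere else. A *trial* consists of the following steps.

1. Rename the variables of $g$ by a uniformly random permutation. Choose $\rho\in\{0,1,*\}^N$ and $J\in\{1,\dots,r\}$ uniformly.

2. If $r>1$, guess a shape uniformly, and choose an independent uniform placement $\iota_j$ for each $j\ne J$.

3. Generate $m$ examples independently, as follows. Choose a block $j$ uniformly. If $j=J$, let $\langle v,y\rangle$ be an imitation example. If $j\ne J$, draw $\langle v,y\rangle$ from $P_{\iota_j}$, as defined by the guessed shape. (This requires no access to $g$.) The example generated is $\langle e_j(v),y\rangle$.

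4. Run $A$ on this sample for at most $T$ steps to obtain $h$, abandoning the trial if no hypothesis is produced.

5. For each $i\le N$, estimate $t_i=\mathbf E_{v\sim B}[h(e_J(v))(1-v_i)]$. By Hoeffding's inequality, $O(K^2\log(2N))$ evaluations of $h$ make all the estimation errors smaller than $1/(8K)$ with probability at least $1/2$.

6. Form the term which equals $\rho_i$ wherever the estimate of $t_i$ is at most $3/(8K)$, and which has stars elsewhere. Undo the renaming and output this term.

**Lemma 4** *A trial outputs a prime implicant of $g$ with probability at least $1/(32\cdot3^kLN)$.*

**Proof:** After the renaming, $g=G_{\iota_J}$ for a uniform placement $\iota_J$. Call the trial *aligned* if $\rho_{\iota_J(i)}=\pi_i$ for all $i\le k$ and, when $r>1$, the guessed shape is $(G,\pi)$. This event has probability at least $1/(3^kL)$ and is independent of $\omega=(J,\iota_1,\dots,\iota_r)$. We condition on it from now on. The components of $\omega$ remain independent and uniform.

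Call block $j$ *good* if $v\mapsto h(e_j(v))$ has error at most $2\varepsilon$ with respect to $f_{\iota_j}$ and $D_{\iota_j}$. Let $q_\omega$ be the probability, given $\omega$, that block $J$ is good. Let $p_\omega$ be the same probability in an *ideal* trial, in which block $J$ uses $P_{\iota_J}$ in place of $Q_{\iota_J}$.

In the ideal trial, the sample is legitimate. To see this, let $F$ be the conjunction of the variables $C_{\iota_j}$ of block $j$, taken over all $j$. Then $F\in\mathcal C_{n,s}$ and $F(e_j(v))=f_{\iota_j}(v)$. Thus $A$ receives a sample from $EX^\eta(F,D)$, where $D$ is the average of the $r$ block distributions, and the error of $h$ is the average of its errors on the blocks.

With probability at least $1/2$, this average is at most $\varepsilon$, in which case at least half of the blocks are good. In the ideal trial, $J$ is independent of $(h,\iota_1,\dots,\iota_r)$. Hence $\mathbf E[p_\omega]\ge1/4$.

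Now fix $\omega$, and regard each example as a triple $(j,v,y)$. The real and ideal distributions of a triple differ only when $j=J$, which has probability $1/r$ under both. By Lemma 3, their $\chi^2$ divergence in either direction is at most $\xi/r$. In the first case of (1), Lemma 1 and Jensen's inequality give
$$\mathbf E[q_\omega]\ge e^{-m\xi/r}\,\mathbf E[p_\omega^2]\ge\frac1{16N}.$$
In the second case we have $r=1$, so $1-p_\omega\le\delta$. Applying Lemma 1 in the other direction to the complementary event gives $(1-q_\omega)^2\le\delta e^{m\xi}\le1/4$. In both cases, block $J$ is good with probability at least $1/(16N)$.

Suppose that it is good. Since $D_{\iota_J}\ge\mu B$, the error of $h(e_J(\cdot))$ under $B$ is at most $2\varepsilon/\mu=1/(4K)$. The quantity $\mathbf E_{v\sim B}[f_{\iota_J}(v)(1-v_i)]$ is 0 for $i\in C_{\iota_J}$ and is at least $3/(4K)$ for all other $i$. Therefore
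$$t_i\le\frac1{4K}\ \text{ for }i\in C_{\iota_J},\qquad t_i\ge\frac1{2K}\ \text{ for }i\notin C_{\iota_J}.$$
With probability at least $1/2$, Step 6 then selects exactly $C_{\iota_J}$, and the term which it outputs is a prime implicant of $g$. ■

It remains to recognize a successful trial and to finish learning $g$. Let $\zeta>0$, and run $O(3^kLN\log(1/\zeta))$ trials. Discard the terms with more than $k$ fixed positions.

If a term with at most $k$ fixed positions is not an implicant, then a uniform $x$ satisfies it and has $g(x)=0$ with probability at least $1/K$. This is because the event is nonempty and depends on at most $2k$ bits. A fresh sample of size $O(K\log(3^kLN/\zeta))$ therefore determines which of the remaining terms, and which of the terms obtained from them by adding one star, are implicants. We thus find a prime implicant, and with it a relevant variable, except with probability $\zeta$.

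As observed in [17], finding one relevant variable suffices. We test whether $g$ is constant, using $O(2^k\log(1/\zeta))$ examples. If it is not, we find a relevant variable and recurse on its two settings. Examples for a restriction are obtained by filtering, and then replacing the fixed bits by random ones. The recursion has depth at most $k$, so $\zeta=2^{-k}/40$ keeps the total failure probability below $1/10$.

Filtering and waiting for negative examples cost an expected factor of $2^{O(k)}$. Stopping at ten times the bound on the expected running time gives the theorem. □

Note that $P_\iota$ and $Q_\iota$ have the same distribution on instances. The proof therefore applies unchanged to learners which may also draw as many unlabelled examples as their running time permits.

### 3.1 The Combined Lower Bound

Blumer *et al.* [6] and Ehrenfeucht *et al.* [11] proved that for $\mathrm{VC}(\mathcal F)\ge2$, $\varepsilon\le1/8$ and $\delta\le1/100$, noise-free learning requires $\Omega\big(\frac{\mathrm{VC}(\mathcal F)+\log(1/\delta)}{\varepsilon}\big)$ examples. For $\varepsilon\le1/16$, this bound also applies in our model. Indeed, a noise-free learner can add noise to its own sample, and rounding a randomized hypothesis at most doubles its error. Together with Theorem 1, it yields a bound for all noise rates.

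**Theorem 2** *Under Assumption 1, for every integer $b\ge2$ there is a constant $c>0$ with the following property. Let $s,\varepsilon,\delta,\eta$ be functions of $n$, computable in time $O(n^b)$, which for large $n$ satisfy*
$$1/c\le s\le n^{1-1/b},\qquad\varepsilon\le c,\qquad\delta\le1/100,\qquad0\le\eta<1/2.$$
*Then any algorithm which learns $\mathcal C_{n,s}$ with these parameters in time $O(n^b)$ uses, for infinitely many $n$, a sample of size*
$$m\ge c\,\Big(1+\frac\eta\varepsilon\Big)\frac{s\ln n+\ln(1/\delta)}{\varepsilon(1-2\eta)^2}.$$

**Proof:** When $n=N^b$, $T=O(n^b)$ and $k$ is constant, the running time in Theorem 1 is $O(N^a)$, where $a$ depends on $b$ but not on $k$. Take the $k$ which Assumption 1 provides for this $a$. We choose $c$ sufficiently small in terms of $b$ and $k$, and in particular $c\le1/(3072\,kbK^3)$. Write $V=s\ln n+\ln(1/\delta)$, and suppose that the stated bound fails for all large $n$.

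If $\eta\le\varepsilon$, then $\gamma\ge1/2$, and so $m<8cV/\varepsilon$. Since $\mathrm{VC}(\mathcal C_{n,s})\ge s\lfloor(\log_2n)/b\rfloor$, this contradicts the noise-free bound when $c$ is small and $n$ is large. Hence, for all large $n$, we have $\eta>\varepsilon$ and
$$m<\frac{2c\,\eta V}{\varepsilon^2\gamma^2}.$$

Given a large $N$, set $n=N^b$ and $r=\lfloor s/k\rfloor\ge s/(2k)$. Then $rk\le s$ and $rN\le n$. For $N\ge4$ we also have
$$\max\Big\{r\ln N,\ln\frac1{4\delta}\Big\}\ge\frac13\Big(2r\ln N+\ln\frac1{4\delta}\Big)\ge\frac13\Big(r\ln N+\ln\frac1\delta\Big)\ge\frac V{6kb}.$$
By the choice of $c$, all the hypotheses of Theorem 1 hold. Thus $k$-juntas can be learned in time $O(N^a)$, which is a contradiction. □

Some lower limit on $s$ in terms of $b$ is necessary, since disagreements can be minimized by examining $(n+1)^s$ conjunctions. For the class $\mathcal C_{n,n}$ of all conjunctions, we may take $b$ as large as we wish and $s=\lfloor n^{1-1/b}\rfloor$. This gives the bound with $n^{1-\alpha}$ stated in the introduction.

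The exponent of $1/\varepsilon$ cannot be lowered even at the price of an arbitrary polynomial in $n$. For this conclusion, it is enough that juntas of logarithmic size be hard.

**Theorem 3** *Fix $0<\eta<1/2$, $0<\kappa\le1$ and $a\ge1$. Suppose that, for $\delta=1/2$ and all $\varepsilon$, the class $\mathcal C_{n,n}$ is learnable in time $poly(n,1/\varepsilon)$ from $n^a/\varepsilon^{2-\kappa}$ examples. Then $k$-juntas on $N$ variables are learnable in time $poly(N,2^k)$.*

**Proof:** Let $n=s=N\ge3$ and $r=1$. Let $\varepsilon$ be the largest power of 2 with $\varepsilon^\kappa\le\eta/(256K^3N^a)$. Then $\varepsilon\le1/(16K)$, the sample size is at most $\eta/(256K^3\varepsilon^2)$, and $1/\varepsilon=poly(N,2^k)$. Theorem 1 applies with $L=1$. □

Conjunctions are learnable from statistical queries [13]. The exponent of $1/\varepsilon$ in the general upper bound of [2] is therefore optimal unless such a junta algorithm exists.

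## 4 Optimality of the Computational Lower Bound

In this section, we match Theorem 2 with an algorithm. It is a variant of Winnow [15], converted to a PAC algorithm in the manner of [16]. The idea of correcting an update for the expected effect of noise appears in Bylander's work on the Perceptron [7]. Our particular concern is that each noisy update disturbs up to $s$ relevant weights at once. We choose the update so that this disturbance is charged once, to the total weight, rather than $s$ times.

**Theorem 4** *For all $1\le s\le n$, $0<\varepsilon,\delta<1$ and $0\le\eta<1/2$, the class $\mathcal C_{n,s}$ is learnable from a sample of size*
$$m=O\left(\Big(1+\frac\eta\varepsilon\Big)\frac{s\log\big(en/(s\delta)\big)}{\varepsilon(1-2\eta)^2}\right),$$
*in time polynomial in $n$, $m$ and the lengths of the parameters.*

**Proof:** By complementing all instances and labels, we may take the target to be a disjunction $f(x)=\bigvee_{i\in S}x_i$ with $|S|\le s$. Set
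$$\lambda=\frac{\gamma\varepsilon}{128(\eta+\varepsilon)},\qquad \ell=\ln\frac3\delta,\qquad R=s\Big(\ell+\ln\frac ns+2\Big),\qquad m=\left\lceil\frac{296R}{\lambda\gamma\varepsilon}\right\rceil.$$

The algorithm keeps weights $w_1,\dots,w_n$, each initially $s/n$. In round $t$, its hypothesis $h_t$ predicts 1 on $x$ exactly when $w\cdot x\ge1$. It reads an example $\langle x,y\rangle$, computes $a=w\cdot x$, and updates each weight $w_i$ with $x_i=1$ as follows.

- If $a<1$, it multiplies $w_i$ by $1+\lambda\sigma$, where $\sigma=2y-1$.
- If $a\ge1$, it divides $w_i$ by $1-\lambda\beta u$, where $u=y-(1-\eta)$ and $\beta$ is the power of 2 with $1/2<a\beta\le1$.

After $m$ rounds, it outputs the majority vote of $h_1,\dots,h_m$.

The weights remain positive, and their sum $W$ grows by less than 1 in each round. Hence $\beta\ge1/(2(s+m))$, and each weight is a product of at most $m+1$ rationals of polynomial length. Exact arithmetic therefore takes polynomial time.

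We count mistakes with respect to the noise-free labels. Let $M_-$ be the number of rounds so far with $a<1$ and $f(x)=1$. Let $M_+$ be the number with $a\ge1$ and $f(x)=0$. In the next two lemmas, expectations within a round are over $y$, given $x$ and the past. Thus $\mathbf E\sigma=\gamma$ and $\mathbf Eu=0$ when $f(x)=1$, while $\mathbf E\sigma=\mathbf Eu=-\gamma$ when $f(x)=0$.

**Lemma 5** *With probability at least $1-\delta/3$, after $m$ rounds we have $4\lambda\gamma M_-\le8R+W$.*

**Proof:** We may assume that $S$ is nonempty. For $i\in S$, let $M_i$ count the rounds with $x_i=1$ and $a<1$, and define
$$X_i=\frac{s}{nw_i}\,e^{\lambda\gamma M_i/2}.$$
This quantity starts at 1. It changes only when $x_i=1$, in which case $f(x)=1$. If $a\ge1$, it is multiplied by $1-\lambda\beta u$, which has mean 1. If $a<1$, then since $\lambda\le\gamma/2$,
$$\mathbf E\,\frac1{1+\lambda\sigma}=\frac{1-\lambda\gamma}{1-\lambda^2}\le1-\frac{\lambda\gamma}2\le e^{-\lambda\gamma/2}.$$
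Each $X_i$ is therefore a supermartingale.

By Markov's inequality, with probability at least $1-\delta/3$, the final average of the $X_i$ over $S$ is at most $e^\ell$. The concavity of the logarithm then gives $\sum_{i\in S}\ln X_i\le s\ell$. Since $M_-\le\sum_{i\in S}M_i$, and $\ln w\le2+w/8$ for all $w>0$, we obtain
$$\frac{\lambda\gamma}2M_-\le s\ell+s\ln\frac ns+\sum_{i\in S}\ln w_i\le R+\frac W8.\qquad\blacksquare$$

**Lemma 6** *With probability at least $1-\delta/3$, after $m$ rounds we have*
$$W\le R+2\lambda\gamma M_--\tfrac14\lambda\gamma M_++4\lambda^2\eta m.$$

**Proof:** Let $\Delta$ be the change in $W$ during one round. We use the inequality $e^z\le1+z+z^2$ for $|z|\le1$.

If $a<1$, then $\Delta=a\lambda\sigma$, so $\mathbf Ee^\Delta\le1+a\lambda\,\mathbf E\sigma+a^2\lambda^2$. This is at most 1 when $f(x)=0$, and at most $e^{2\lambda\gamma}$ when $f(x)=1$.

If $a\ge1$, put $z=a\beta\lambda u$, so that $|z|\le1/8$ and $\Delta=z/(1-z/a)$. Then $\Delta\le z+2z^2$ and $\Delta^2\le2z^2$, and hence $e^\Delta\le1+z+4z^2$. When $f(x)=1$, we have $\mathbf Eu=0$ and $\mathbf Eu^2\le\eta$, which gives $\mathbf Ee^\Delta\le e^{4\lambda^2\eta}$. When $f(x)=0$, the bounds $\lambda\le\gamma/8$ and $1/2<a\beta\le1$ give
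$$\mathbf Ee^\Delta\le1-a\beta\lambda\gamma+4(a\beta\lambda)^2\le1-\frac{a\beta\lambda\gamma}2\le e^{-\lambda\gamma/4}.$$

These four cases show that
$$\exp\Big(W-s-2\lambda\gamma M_-+\tfrac14\lambda\gamma M_+-4\lambda^2\eta t\Big),$$
evaluated after $t$ rounds, is a supermartingale with initial value 1. The lemma follows from Markov's inequality and the fact that $s+\ell\le R$. ■

When the conclusions of both lemmas hold, we have $2\lambda\gamma M_-+\frac14\lambda\gamma M_+\le9R+4\lambda^2\eta m$. The total number of mistakes $M=M_-+M_+$ then satisfies
$$M\le\frac{36R}{\lambda\gamma}+\frac{16\lambda\eta m}{\gamma}.\tag{2}$$

Let $\epsilon_t$ be the error of $h_t$, and let $I_t$ indicate a mistake in round $t$. Given the past, $\mathbf Ee^{-I_t}=1-(1-1/e)\epsilon_t\le e^{-\epsilon_t/2}$. Thus $\mathbf E\exp(\frac12\sum_t\epsilon_t-M)\le1$, and with probability at least $1-\delta/3$ we have $\sum_t\epsilon_t\le2M+2\ell$.

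The majority vote errs on an instance only if at least half of the $h_t$ do. By (2), with probability at least $1-\delta$, its error is therefore at most
$$\frac2m\sum_t\epsilon_t\le\frac{4M+4\ell}m\le\frac{148R}{\lambda\gamma m}+\frac{64\lambda\eta}\gamma\le\frac\varepsilon2+\frac\varepsilon2.\qquad\square$$

Suppose now that $s\to\infty$ with $s\le n^{1-\Omega(1)}$, that $\varepsilon\to0$ and $\delta\le1/100$, and that $1/\varepsilon$, $1/\delta$ and $1/(1-2\eta)$ are at most polynomial in $n$. Under Assumption 1, Theorems 2 and 4 show that the polynomial time sample complexity of $\mathcal C_{n,s}$ is
$$\Theta\left(\Big(1+\frac\eta\varepsilon\Big)\cdot\frac{\mathrm{VC}(\mathcal C_{n,s})+\log(1/\delta)}{\varepsilon(1-2\eta)^2}\right),$$
where the constant in the lower bound depends on the degree of the running time. For the class of all conjunctions and constant $\delta$, the two theorems agree to within a factor $n^\alpha$ for every $\alpha>0$.

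When $\delta$ is superpolynomially small, Theorem 4 has $s\log(1/\delta)$ where Theorem 2 has $\log(1/\delta)$. We do not know which is correct for learners whose running time is polynomial in $n$. The definition of efficiency in [3] also allows time polynomial in $1/\delta$, and with that allowance, the confidence term of Aslam and Decatur can be achieved unchanged.

**Theorem 5** *For $n\ge2$, the class $\mathcal C_{n,s}$ is learnable, in time polynomial in $n$, $1/\varepsilon$, $1/\delta$, $1/(1-2\eta)$ and the lengths of the parameters, from a sample of size*
$$O\left(\Big(1+\frac\eta\varepsilon\Big)\frac{s\log n}{\varepsilon(1-2\eta)^2}+\frac{\log(1/\delta)}{\varepsilon(1-2\eta)^2}\right).$$

**Proof:** Let $t=\lceil\ln(1/\delta)/\ln(n+1)\rceil$, so that $1/\delta\le(n+1)^t\le(n+1)/\delta$. If $t\ge s$, there is time to minimize disagreements by enumeration, and Laird's bound applies.

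If $t<s$, introduce a new variable for each conjunction of at most $t$ variables. There are $n'\le(n+1)^t$ of these, and the target is a conjunction of at most $s'=\lceil s/t\rceil\le2s/t$ of them. Since $s'\ln(en'/\delta)=O(s\log n)$, the result follows from Theorem 4 applied to $\mathcal C_{n',s'}$. □
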